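# A randomized homotopy method to compute large eigenvalues of random tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a non-symmetric complex Gaussian tensor of fixed order $d+1\ge 3$ in dimension $n$. A typical eigenvalue of $A$ has modulus of order $1$, while the largest has modulus of order $\sqrt n$. For every fixed $0<\lambda<1.12$ we give a randomized polynomial-time algorithm that, with probability tending to one, computes an eigenpair with eigenvalue $(\lambda+o(1))\sqrt n$. The output is a point from which Newton's method converges quadratically. For tensors of order three this yields an eigenvalue whose modulus is at least 95% of the spectral radius.

## 1 Introduction

A tensor $A\in(\mathbb C^n)^{\otimes(d+1)}$ defines a system $f(z)=Az^d$ of $n$ homogeneous polynomials of degree $d\geq 2$. An *eigenpair* is a pair $(v,\mu)$ with
$$f(v)=\mu v,\qquad \|v\|=1 .$$
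Changing the phase of $v$ rotates $\mu$. Up to this equivalence a generic tensor has $(d^n-1)/(d-1)$ eigenpairs [8]. The largest value of $|\mu|$ is the *spectral radius*.

Extending the method of [2] for matrices, Breiding [6] showed that one eigenpair of a Gaussian tensor can be computed in average polynomial time. His motivation is the spectral norm, which is an extreme eigenvalue. His algorithm, however, has no control over which eigenpair it returns. We ask whether one can choose the eigenvalue, and how large it can be.

**Theorem 1.1** (Informal version of Theorem 1.2). *For complex Gaussian tensors of fixed order one can efficiently compute an eigenpair whose eigenvalue is near a prescribed value, up to a constant fraction of the spectral radius.*

To our knowledge, no subexponential algorithm was known that finds an eigenvalue of order $\sqrt n$. Homotopy methods with random start, from [6] to the quasi-linear method for polynomial systems in [12], are designed to return a typical solution. Methods that compute all eigenpairs [9] follow exponentially many paths.

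A second line of work comes from spin glasses. Subag [19] optimizes a random polynomial by steps that are orthogonal to each other. Montanari and Subag [13] apply this to random real equations and describe the residual by a differential equation; see [15] for hardness results. These methods give small residuals. In bounded degree, they give true zeros when there are about $\sqrt{n\log n}$ more unknowns than equations [14]. The eigenpair problem has no unknowns to spare, and its Jacobian has singular values of order $1/n$ relative to its norm. So a small residual does not put us in the basin of Newton's method.

We now state the result precisely. We call $f$ *Gaussian* if the entries of $A$ are independent standard complex Gaussians. Equivalently, the coefficients of $f$ in the Bombieri–Weyl basis are. An *approximate eigenpair* is a point from which Newton's method for $f(z)-\mu z=0$, with $z$ in an affine hyperplane, converges quadratically to a solution. As in [6], we count arithmetic operations, comparisons, square roots and Gaussian draws. The number $\lambda_d\ge1.12$ is defined in Section 4.

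**Theorem 1.2.** *Fix $d\ge2$ and $0<\lambda<\lambda_d$. There is a randomized algorithm, performing a number of operations polynomial in $n$, with the following property. On a Gaussian input $f$, with probability tending to $1$ as $n\to\infty$, it returns an approximate eigenpair whose associated eigenpair $(v,\mu)$, $\|v\|=1$, satisfies*
$$\mu=\lambda\sqrt n+O(n^{3/8}).$$

The theorem does not cover real or symmetric tensors. We do not claim that $\lambda_d$ is optimal, and the exponent of the running time is large.

The algorithm has two stages. The first takes $O(\log n)$ mutually orthogonal Gauss–Newton steps and reaches a point $x$ where the residual is smaller than the standard deviation of a single equation. It adds noise to everything it observes, so that $f$ remains random near $x$.

The second stage follows the complex curve on which the residual keeps its direction. This curve is defined by $n-1$ combinations of the equations, so the last equation is still random on it. That equation is therefore unusually small at $x$, and Jensen's formula forces it to vanish nearby. A Brownian motion on the curve finds the zero. We simulate the motion by power series, at a cost that depends only on the logarithm of the condition number.

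The first stage builds on [13, 19] and on Gaussian conditioning [4]. Noisy observations of the disorder appear, for another purpose, in [11]. The second stage uses Smale's Newton homotopy [17], power series path tracking (see [20]), and the walk on spheres [16]. Our bound on its number of steps follows the planar analysis in [3].

### 1.1 Why sampling eigenpairs does not find large ones

The following consequence of [7] is proved in Section 8.

**Proposition 1.3.** *Let $f$ be Gaussian and $d\geq 2$ be fixed.*

1. *A uniformly chosen eigenpair satisfies $\operatorname{Prob}\{|\mu|^2>h\}\le 2e^{-h/2}$.*
2. *With probability tending to $1$, the spectral radius is at most $(1+o(1))\sqrt{n\,d\log d/(d-1)}$.*

A homotopy started at a uniformly chosen eigenpair ends at a uniformly chosen eigenpair. It is shown in [6] that the start distribution actually used there increases such probabilities by at most a factor $O(n)$. Hence polynomially many runs of that algorithm only find $|\mu|=O(\sqrt{\log n})$. By contrast, Theorem 1.2 and part (2) give the following.

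**Corollary 1.4.** *For Gaussian tensors of fixed order $d+1\geq 3$, with probability tending to $1$, one can compute in polynomial time an approximate eigenpair whose eigenvalue is, in modulus, at least $1.119\sqrt{(d-1)/(d\log d)}$ times the spectral radius. This factor exceeds $0.95$ for $d=2$ and $0.87$ for $d=3$.*

### 1.2 Organization

Section 2 collects preliminaries. Section 3 describes the curve used in the second stage, and Section 4 defines $\lambda_d$. In Section 5 we state the algorithms and deduce Theorem 1.2 from their analyses. The proofs of these analyses occupy Sections 6 and 7.

## 2 Preliminaries and Notation

From now on we replace $f$ by $f/\sqrt n$, and we put
$$F(z):=f(z)-\lambda z,\qquad \sigma(t):=d\,t^{d-1}.$$
A random vector or matrix is *standard* if its entries are independent centered complex Gaussians of variance $1/n$. We write $\langle x,y\rangle=y^*x$. The letters $c,C$ denote positive constants independent of $n$, which may change from line to line. We assume that $n$ is large, and "w.h.p." means with probability tending to $1$.

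By a net argument, w.h.p. the symmetric multilinear map of $f$ has spectral norm at most $C$. So $f$ and its derivatives are bounded on bounded sets. If $g$ is a centered complex Gaussian vector with covariance at most $I/n$ and $M\succeq0$, then with probability $1-n^{-2}$
$$g^*Mg\le C(\operatorname{tr}M+\|M\|\log n)/n. \tag{2.1}$$

For a Hermitian matrix $M$ with least eigenvalue $\alpha$, trust region duality [18] states
$$\min_{\|v\|=1}\big(v^*Mv+2\operatorname{Re}b^*v\big)=\sup_{\theta>-\alpha}\big(-\theta-b^*(M+\theta)^{-1}b\big). \tag{2.2}$$
The minimum can be approximated to accuracy $n^{-C}$ in polynomial time, by approximate diagonalization and bisection.

**Lemma 2.1.** *Let $X$ be a standard $n\times n$ matrix, $0<\Sigma\le d$, and $A=\sqrt\Sigma X-\lambda I$.*

1. *The eigenvalue distribution of $A^*A$ converges weakly in probability to a law $\nu$. For $\theta>-\min\operatorname{supp}\nu$ put $S(\theta)=\int(a+\theta)^{-1}d\nu(a)$ and $w=(1+\Sigma S(\theta))^{-1}\in(0,1)$. Then*
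$$\theta=\Sigma\frac{w^2}{1-w}-\lambda^2w^2,\qquad S(\theta)=\frac{1-w}{\Sigma w}.$$
2. *Suppose $\Sigma\ge\sigma_0>\lambda^2$. With probability $1-O(n^{-2})$, for all $\kappa\in[n^{-9/10},1]$, the number of singular values of $A$ in $[0,\kappa]$ lies between $c\kappa n$ and $C\kappa n$. The constants depend only on $d,\lambda,\sigma_0$.*

*By interlacing, the convergence in (1) and the bounds in (2) persist when $A$ is restricted to any subspace of codimension $O(\log n)$.*

*Proof.* Part (1) rearranges the equation $1/S=\lambda^2/(1+\Sigma S)+(1+\Sigma S)\theta$ of Dozier and Silverstein [10].

For (2), let $\varsigma_i$ be the singular values. The local law inside the unit disc ([5, Theorem 3.4], [1]) gives, with the stated probability,
$$c\le\frac1n\sum_i\frac{\eta}{\varsigma_i^2+\eta^2}\le C\qquad\text{for } n^{-19/20}\le\eta\le1.$$
Taking $\eta=\kappa$ gives the upper bound. By that bound, the $\varsigma_i>\kappa$ contribute at most $C\eta/\kappa$ to the average. Taking $\eta$ to be a small multiple of $\kappa$ gives the lower bound. ∎

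Finally we recall the Newton–Kantorovich theorem.

**Lemma 2.2.** *Let $\Phi:\mathbb C^n\to\mathbb C^n$ be holomorphic with $\|D^2\Phi\|\le C$ on the unit ball. Let $\|\xi\|\le\frac12$, $K\ge 1$ and $\|D\Phi(\xi)^{-1}\|\le K$. If $K^2\|\Phi(\xi)-b\|\le c$, then Newton's method for $\Phi=b$ converges quadratically from $\xi$ to a solution within distance $2K\|\Phi(\xi)-b\|$.*

## 3 Geometry of the Newton curve

Throughout we put
$$\delta:=n^{-1/8},\qquad \beta:=2^{-n^3}.$$
Let $\Phi:\mathbb C^n\to\mathbb C^n$ be a polynomial map of degree at most $d$, and let $\Delta:=\det D\Phi$. Assume $\Phi(0)\ne0$ and $\Delta(0)\neq0$, and define
$$\varepsilon:=\|\Phi(0)\|,\qquad u:=\Phi(0)/\varepsilon,\qquad \tau:=u^*\Phi .$$
The *Newton curve* $\mathcal C$ is the irreducible component through $0$ of $\{(I-uu^*)\Phi=0\}$. On $\mathcal C$ we have $\Phi=\tau u$, and $\tau$ is a local coordinate wherever $\Delta\ne0$.

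Brownian motion on the normalization of $\mathcal C$ is defined up to a time change. Started at $0$, it almost surely avoids the finitely many zeros of $\Delta$ and leaves the ball $\{\|\xi\|<\delta\}$. Let $\omega$ be the law of the exit point. By conformal invariance, $\omega$ depends only on $(I-uu^*)\Phi$ and not on $\tau$.

**Definition 3.1.** We call $\Phi$ *good* if the following hold.

- **(A)** $\Phi,D\Phi,D^2\Phi$ are bounded by $C$ on the unit ball, $0<\varepsilon\le\delta$, and $|\Delta(0)|\ge n^{-2n}$.
- **(B)** If $\|\xi\|\le3\delta$ and $\|\Phi(\xi)\|\le2n^{-3n}$, then $\|D\Phi(\xi)^{-1}\|\le n^n$.
- **(C)** $\int\log^+(8\varepsilon/|\tau|)\,d\omega\le1$.

To keep track of the conditioning we add a coordinate:
$$\hat\xi:=(\xi,\ \beta\delta/\Delta(\xi))\in\mathbb C^{n+1}.$$
Let $\xi\in\mathcal C$ with $\|\hat\xi\|<3\delta$ and $\tau(\xi)\neq0$. Let $\varphi_\xi$ be the local branch with $\varphi_\xi(0)=\xi$ and $\Phi(\varphi_\xi(\zeta))=\Phi(\xi)+\zeta u$, and expand
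$$\hat\varphi_\xi(\zeta)=\sum_{k\geq 0} a_k\zeta^k.$$
Let $R(\xi)$ be the largest $R\le|\tau(\xi)|$ such that $\hat\varphi_\xi$ extends holomorphically to $|\zeta|<R$ with norm less than $3\delta$.

**Lemma 3.2.** *There is $\zeta_*$ with $|\zeta_*|=R(\xi)$ such that, for all $|\zeta|<R(\xi)$,*
$$R(\xi)-|\zeta|\le R(\varphi_\xi(\zeta))\le|\zeta-\zeta_*|.$$

*Proof.* The left inequality is clear. If $R(\xi)=|\tau(\xi)|$, take $\zeta_*=-\tau(\xi)$. Otherwise, by compactness, there is a boundary point $\zeta_*$ near which $\hat\varphi_\xi$ has no holomorphic extension of norm less than $3\delta$. If $R(\varphi_\xi(\zeta))>|\zeta-\zeta_*|$, the branch at $\varphi_\xi(\zeta)$ would be such an extension, because two discs have connected intersection. ∎

## 4 The threshold $\lambda_d$

For $t>0$ and $E\ge0$ put
$$H_\lambda(t,E):=\sup_{0<w<1}\Big(\lambda^2w^2-\sigma(t)\frac{w^2}{1-w}-\frac{(d-1)E}{t}\cdot\frac{1-w}{w}\Big). \tag{4.1}$$
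The supremum is a continuous function of the coefficients $\sigma(t)>0$ and $(d-1)E/t\geq 0$. It is at most $\lambda^2$ and is non-increasing in $E$. It vanishes if $E=0$ and $\sigma(t)\ge\lambda^2$. It will bound the growth rate of the squared residual at squared radius $t$, like the differential equation in [13].

**Definition 4.1.** A number $0<\lambda<\sqrt d$ is *admissible* if there is a $C^1$ function $U:(0,1]\to[0,\infty)$ with $U(1)=0$ and $U'\ge H_\lambda(t,U)$. We let $\lambda_d$ be the supremum of the admissible numbers.

**Proposition 4.2.** *We have $\lambda_d\ge1.12$ for all $d\ge2$.*

*Proof.* Let $\lambda=1.12$, $a=t^{(d-1)/2}$ and $U(t)=\frac43t(1-a)^3$. Fix $w\in(0,1)$ and put $k=(1-a)/w\geq 0$ and $j=1-k$. Then $U'$ minus the bracket in (4.1), with $E=U$, equals $w^2(I+(d-2)J)$, where
$$I=\tfrac43k^3-2ak^2+\frac{2a^2}{1-w}-\lambda^2,\qquad J=\tfrac43k^3(1-w)-2ak^2+\frac{a^2}{1-w}.$$
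Substituting $a=1-kw$ and $\frac{a^2}{1-w}=1-k^2w+\frac{wj^2}{1-w}$ gives
$$J=\tfrac{1-w}3+\tfrac{2+w}3j^2(1+2k)+\frac{wj^2}{1-w}\ge0,$$
$$I=\tfrac43-\lambda^2+\tfrac23j^2(1+2k)+2\Big(\frac{wj^2}{1-w}-wk^2j\Big).$$
The last bracket is nonnegative unless $j>0$ and $k\sqrt j>j$. In that case the AM–GM inequality bounds it from below by $-(k\sqrt j-j)^2$. With $\theta=\sqrt j$ we have $k\sqrt j-j=\theta(1-\theta-\theta^2)\le\frac5{27}$. Hence $I\ge\frac43-\frac{50}{729}-1.12^2>0$. ∎

**Lemma 4.3.** *Let $0<\lambda<\lambda_d$. There are $t_*<1$ with $\sigma(t_*)>\lambda^2$ and a continuous, piecewise $C^1$ function $U\ge0$ on $(0,1]$ that vanishes on $[t_*,1]$ and satisfies $U'\ge H_\lambda(t,U)$.*

*Proof.* Take an admissible $\lambda'>\lambda$ with function $U_0$, and put $t_*=(\lambda/\lambda')^{2/(d-1)}$. Define $U(t)=t_*^dU_0(t/t_*)$ for $t\le t_*$ and extend by zero. Both sides of the inequality scale by $t_*^{d-1}$. Moreover $\sigma(t_*)=d\lambda^2/\lambda'^2>\lambda^2$. ∎

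## 5 The algorithms

### 5.1 The algorithm OGN

The step sizes depend on three constants, fixed in Section 7.1. These are $\vartheta\in[0.9,1)$, a number $s_*>0$ with $t_L:=1-s_*/(1-\vartheta)>t_*$, and an integer $L\ge1/s_*$. Put
$$s_1=\dots=s_L=t_L/L,\qquad s_{L+1+i}=s_*\vartheta^i\ \ (i\ge0),\qquad t_l=s_1+\dots+s_l .$$
Let $T=O(\log n)$ be the first index with $s_T\le n^{-4/5}$. Starting from $t_0=p_0=q_0=0$, define
$$2p_l=p_{l-1}+q_{l-1}s_l+t_l^d-t_{l-1}^d-\sigma(t_{l-1})s_l,\qquad 2q_l=q_{l-1}+\sigma(t_l)-\sigma(t_{l-1}).$$

> **Algorithm 1: Orthogonal Gauss–Newton method (OGN).**
> **Input:** $f$. **Output:** $x\in\mathbb C^n$.
>
> Put $x_0=r_0=0$, $V_0=\{0\}$, $B_0=-\lambda I$. For $l=1,\dots,T$:
> 1. Find $y_l\in V_{l-1}^\perp$ with $\|y_l\|^2=s_l$ that minimizes $\|r_{l-1}+B_{l-1}y_l\|$ up to an error $n^{-2}$.
> 2. Put $\rho_l=r_{l-1}+B_{l-1}y_l$, $x_l=x_{l-1}+y_l$ and $V_l=V_{l-1}+\mathbb Cy_l$.
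> 3. Draw a standard vector $w_l$ and a standard matrix $W_l$. Put
> $$r_l=\tfrac12\big(\rho_l+F(x_l)+\sqrt{2p_l}\,w_l\big),\qquad B_l=\tfrac12\big(B_{l-1}+DF(x_l)+\sqrt{2q_l}\,W_l\big)\big|_{V_l^\perp}.$$
>
> Return $x=x_T$.

Let $\mathcal F_l$ be the $\sigma$-algebra generated by $r_j,B_j$ for $j\le l$. Step 1 is carried out deterministically, so $y_l$ is $\mathcal F_{l-1}$-measurable. Note that $\|x_l\|^2=t_l$. The next theorem is proved in Section 7.1.

**Theorem 5.1** (Analysis of OGN). *For $0<\lambda<\lambda_d$ the constants can be chosen so that the following hold.*

1. *We have $\|x\|^2=1-O(n^{-4/5})$, and w.h.p. $\|F(x)\|\le Cn^{-4/5}$.*
2. *Given $\mathcal F_T$ and $f(x)$, the system $f$ is the sum of its conditional mean and a system $\tilde f$ with i.i.d. centered complex Gaussian components. For all $y\perp x$,*
$$\mathbb E\,|\tilde f_1(x+y)|^2\ge\frac{c\,\|y\|^4}{n\log n}.$$

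### 5.2 The algorithm BNH

We use the notation of Section 3 and put $m=2n^3$.

> **Algorithm 2: Brownian Newton homotopy (BNH).**
> **Input:** $\Phi$. **Output:** an approximate zero of $\Phi$, or failure.
>
> Put $\xi=0$ and repeat:
> 1. If $|\tau(\xi)|\le2n^{-3n}$, return $\xi$. If $\|\hat\xi\|\ge\frac74\delta$, fail.
> 2. Compute $a_1,\dots,a_m$. Let $\varrho$ be the largest number $2^{-j}|\tau(\xi)|$, $j\in\{0,1,\dots\}$, with $\|a_k\|\varrho^k\le4\delta$ for $1\le k\le m$.
> 3. Draw $\zeta$ uniformly from the circle $|\zeta|=\varrho/16$ and replace $\xi$ by $\varphi_\xi(\zeta)$.

The algorithm stores $\tau(\xi)$ exactly and $\xi$ up to an error $\beta^{4m}$. The analysis allows an error $\delta/4$ in $\hat\xi$ and in each $a_k$. It is given in Section 7.2.

**Theorem 5.2** (Analysis of BNH). *Let $\Phi$ be good. Each iteration takes polynomial time, and the expected number of iterations is $O(n^6)$. With probability at least $1/(5n\log n)$ the algorithm returns a point. From any returned point Newton's method converges quadratically to a zero of $\Phi$ of norm at most $4\delta$.*

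### 5.3 Combining the two algorithms

Let $x$ be the output of OGN. Draw $\mu_0$ from the complex Gaussian distribution with mean $\lambda$ and variance $n^{-2}$. Identify $x^\perp\times\mathbb C$ isometrically with $\mathbb C^n$, and define
$$\Phi(y,\nu):=f(x+y)-(\mu_0+\nu)(x+y). \tag{5.1}$$
The following is proved in Section 7.3.

**Proposition 5.3.** *The map (5.1) is good w.h.p.*

*Proof of Theorem 1.2.* Run OGN, form $\Phi$, and run BNH up to $n^2$ times, stopping each run after $n^8$ iterations. Abort if the polynomial operation count valid for good maps is exceeded.

If $\Phi$ is good, Theorem 5.2 and Markov's inequality show that each run succeeds with probability at least $1/(6n\log n)$. So w.h.p. some run succeeds. The associated zero gives $f(z)=\mu z$ with $\|z\|=1+O(\delta)$ and $\mu=\lambda+O(\delta)$. The unit vector $z/\|z\|$ has eigenvalue $\mu/\|z\|^{d-1}=\lambda+O(n^{-1/8})$. Multiplying by $\sqrt n$ undoes the normalization of $f$. ∎

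## 6 Auxiliary results

### 6.1 The law of the iterates of OGN

Write $B_l':=B_{l-1}|_{V_l^\perp}$ and $\Sigma_l:=q_1+\dots+q_l=\sigma(t_l)-q_l$.

**Lemma 6.1.**

1. *Given $\mathcal F_{l-1}$ we have $r_l=\rho_l+\sqrt{p_l}\,g_l$ and $B_l=B_l'+\sqrt{q_l}\,G_l$, with independent standard $g_l$ and $G_l$.*
2. *Given $\mathcal F_l$, the errors $F(x_l)-r_l$ and $DF(x_l)|_{V_l^\perp}-B_l$ are independent. They are $\sqrt{p_l}$ times a standard vector and $\sqrt{q_l}$ times a standard matrix.*
3. *$B_l$ is the restriction of a matrix $A_l$ distributed as $\sqrt{\Sigma_l}X-\lambda I$.*

*Proof.* Split $f$ orthogonally into the monomials of degree at most one and of degree at least two in the coordinates of $V_{l-1}^\perp$. The algorithm has so far used only the first part. By induction and unitary invariance, the second part has its original Gaussian law, given the first part and the earlier draws.

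Take coordinates $X_0$ along $x_{l-1}$, $X_1$ along $y_l$, and $X_j$ on $V_l^\perp$. The vector $f(x_l)-f(x_{l-1})-Df(x_{l-1})y_l$ involves only the monomials $X_0^{d-k}X_1^k$ with $k\ge2$. The matrix $(Df(x_l)-Df(x_{l-1}))|_{V_l^\perp}$ involves only the monomials $X_0^{d-1-k}X_1^kX_j$ with $k\ge1$. These are disjoint sets of monomials from the second part. So the two increments are independent of each other and of the past. Summing variances, they are standard up to factors whose squares are
$$t_l^d-t_{l-1}^d-\sigma(t_{l-1})s_l\qquad\text{and}\qquad\sigma(t_l)-\sigma(t_{l-1}).$$
Add the errors from (2) for $l-1$. Given $\mathcal F_{l-1}$ we obtain
$$F(x_l)=\rho_l+\sqrt{2p_l}\,g,\qquad DF(x_l)|_{V_l^\perp}=B_l'+\sqrt{2q_l}\,G,$$
with independent standard $g$ and $G$. Since $(g\pm w_l)/\sqrt2$ are independent and standard, and likewise for $G$ and $W_l$, parts (1) and (2) follow.

For (3), extend each $G_j$ to $\mathbb C^n$ by an independent standard matrix on $V_j$. The extensions $\tilde G_j$ are i.i.d., and we take $A_l=\sum_{j\le l}\sqrt{q_j}\,\tilde G_j-\lambda I$. ∎

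We have $s_j\le(10/9)^{l-j}s_l$ for $j\le l$. Solving the recursions therefore gives, with $C$ depending only on $d$,
$$\tfrac12t_l^{d-2}s_l\le q_l\le Cs_l,\qquad \tfrac12t_l^{d-2}s_l^2\le p_l\le Cs_l^2. \tag{6.1}$$

### 6.2 No eigenpair is extremely ill-conditioned

For a unit vector $v$ let $J_v$ be the compression of $Df(v)$ to $v^\perp$.

**Lemma 6.2.** *Let $\epsilon=n^{-n/2}$. W.h.p. there is no pair with $\|v\|=1$ and $|\mu|\le2\sqrt d$ such that $\|f(v)-\mu v\|\le\epsilon$ and $\varsigma_{\min}(J_v-\mu)\le\epsilon$.*

*Proof.* Changing the phase of $v$, we may assume $\mu\ge0$. W.h.p. both quantities are $C$-Lipschitz in $(v,\mu)$. So it suffices to exclude the bounds $C\epsilon$ on an $\epsilon$-net of the sphere times $[0,2\sqrt d]$, which has at most $(C/\epsilon)^{2n}$ points.

At a fixed point, $f(v)$ is standard and $J_v$ is an independent standard matrix times $\sqrt d$. The first event has probability at most $(C\epsilon^2)^n$. The second forces some column of $J_v-\mu$ to lie within $C\sqrt n\,\epsilon$ of the span of the others, which has probability at most $Cn^3\epsilon^2$. The union bound gives $C^nn^3\epsilon^2\to0$. ∎

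### 6.3 The step size of BNH

**Lemma 6.3.** *Let $\Phi$ satisfy (A). Whenever BNH reaches step 2, we have*
$$R(\xi)\ge\beta^3\qquad\text{and}\qquad R(\xi)/2\le\varrho\le8R(\xi).$$
*Steps 2 and 3 can be carried out in polynomial time.*

*Proof.* On the unit ball, $|\Delta|$, $\|D\Delta\|$ and $|\Delta|\,\|D\Phi^{-1}\|$ are at most $C^n$. At step 2 we have $\|\hat\xi\|<2\delta$, hence $|\Delta(\xi)|>\beta/2$. Also $2n^{-3n}<|\tau(\xi)|\le1$. By Lemma 2.2, $\varphi_\xi$ is defined for $|\zeta|\le\beta^3$ and stays within $C^n\beta^2$ of $\xi$. This gives $R(\xi)\ge\beta^3$.

Cauchy's estimate gives $\|a_k\|R(\xi)^k\le3\delta$, so $\varrho\ge R(\xi)/2$.

For the upper bound let $(\psi,\psi_0)$ be the Taylor polynomial of $\hat\varphi_\xi$ of degree $m$. Allowing for the errors, $\|a_k\|\varrho^k\le5\delta$ for $1\leq k\le m$. So this polynomial has norm at most $7\delta$ on $|\zeta|\le\varrho/2$, and at most $2\delta+\frac57\delta$ on $|\zeta|\le\varrho/8$. The functions
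$$\Phi(\psi)-\Phi(\xi)-\zeta u\qquad\text{and}\qquad\psi_0\,\Delta(\psi)-\beta\delta$$
are bounded by $C^n$ on the first disc and vanish to order greater than $m$ at $0$. By the Schwarz lemma they are at most $C^n4^{-m}=C^n\beta^4$ on the second disc. In particular $|\Delta(\psi)|\ge\beta/4$ there.

By Lemma 2.2, Newton's method started at $\psi(\zeta)$ converges uniformly on the second disc. The limit is a holomorphic extension of $\varphi_\xi$ within $C^n\beta^3$ of $\psi$. Its extra coordinate is within $C^n\beta^2$ of $\psi_0$. Thus $\|\hat\varphi_\xi\|<3\delta$ on this disc, and $R(\xi)\ge\varrho/8$.

Finally, the $a_k$ are computed by Newton's iteration on truncated power series. The first paragraph also applies to base points within $\beta^3$ of $\xi$, on or off the curve. By Cauchy's estimate, an error $\beta^{4m}$ in $\xi$ therefore changes $a_0,\dots,a_m$ by less than $\beta^5$. Starting from the computed value of $\psi(\zeta)$, $O(\log n)$ Newton steps give the next point up to an error $\beta^{4m}$. ∎

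## 7 Complexity analysis

### 7.1 Analysis of algorithm OGN

In the next two lemmas, $c$ and $C$ do not depend on $\vartheta$, $s_*$ or $L$. Put $E_l:=\|\rho_l\|^2$. We first treat the steps of equal length.

**Lemma 7.1.** *Fix $\vartheta$, $s_*$ and $\epsilon_0>0$. If $L$ is large enough, then w.h.p. $E_L\le\epsilon_0$.*

*Proof.* Write $s=t_L/L$. By Lemma 6.1 and (6.1), w.h.p. $E_l\le Ct_l$ for all $l\le L$. Fix $\epsilon>0$.

*Claim.* For large $L$, w.h.p. every $l<L$ with $t_l\ge\epsilon$ satisfies
$$E_{l+1}\le E_l+s\,\big(H_\lambda(t_l,E_l)+\epsilon\big). \tag{7.1}$$

Assume the claim and put $D_l=E_l-U(t_l)$, with $U$ from Lemma 4.3. For large $L$,
$$U(t_{l+1})-U(t_l)\ge s\big(H_\lambda(t_l,U(t_l))-\epsilon\big).$$
If $D_l\ge0$, monotonicity of $H_\lambda$ gives $D_{l+1}\le D_l+2\epsilon s$. If $D_l<0$, then $D_{l+1}\le C_\epsilon s$ for a constant $C_\epsilon$ independent of $L$. At the first index with $t_l\ge\epsilon$ we have $D_l\le C\epsilon$. Hence $E_L=D_L\le C\epsilon+C_\epsilon s$, and the lemma follows.

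*Proof of the claim.* Write $G_l^*\rho_l=\sqrt{E_l}\,h$, where $h$ is standard in $V_l^\perp$ given $\mathcal F_{l-1}$. Put
$$M=B_l'^*B_l',\qquad a=q_lE_l/s,\qquad b=s^{-1/2}B_l'^*\rho_l+\sqrt a\,h .$$
By Lemma 6.1 and (6.1), w.h.p.
$$\|r_l\|^2\le E_l+Cs^2,\qquad \|B_l^*r_l-\sqrt s\,b\|\le Cs,\qquad \|B_l-B_l'\|\le C\sqrt s.$$
Expanding $\|r_l+\sqrt sB_lv\|^2$ for unit vectors $v\in V_l^\perp$ and using (2.2), we get
$$E_{l+1}\le E_l+s\sup_{\theta>-\alpha}\big(-\theta-b^*(M+\theta)^{-1}b\big)+Cs^{3/2}, \tag{7.2}$$
where $\alpha$ is the least eigenvalue of $M$.

The eigenvalue distribution of $M$ converges to the law $\nu$ of Lemma 2.1 with $\Sigma=\Sigma_{l-1}$. Let $\alpha_0=\min\operatorname{supp}\nu$. W.h.p. $\alpha\le\alpha_0+\epsilon/8$. For $\theta>-\alpha$ put
$$\theta'=\theta+\epsilon/4>-\alpha_0+\epsilon/8,\qquad \phi_{\theta'}(x)=\frac1{\max(x,\alpha_0)+\theta'}.$$
Then $(M+\theta)^{-1}\succeq\phi_{\theta'}(M)\succeq 0$.

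Expand $b^*\phi_{\theta'}(M)b$ using the two summands of $b$. The first square term is nonnegative. The cross term has variance $O(1/n)$. The last term concentrates around $\frac an\operatorname{tr}\phi_{\theta'}(M)$. The functions $\phi_{\theta'}$ are uniformly bounded and uniformly Lipschitz, so a finite net gives, uniformly in $\theta'$,
$$b^*\phi_{\theta'}(M)b\ge aS(\theta')-o(1).$$
By Lemma 2.1(1), the supremum in (7.2) is therefore at most
$$\frac\epsilon4+o(1)+\sup_{0<w<1}\Big(\lambda^2w^2-\Sigma_{l-1}\frac{w^2}{1-w}-\frac a{\Sigma_{l-1}}\cdot\frac{1-w}w\Big).$$
The recursion for $q_l$ gives $q_l/s=\sigma'(t_l)+O(s+2^{-l})$, and $\Sigma_{l-1}=\sigma(t_l)+O(s)$. Since $\sigma'(t)/\sigma(t)=(d-1)/t$, continuity of the supremum yields (7.1) for large $L$. ∎

From now on we take $L$ so large that $\Sigma_L\ge\sigma(t_*)$. Then Lemma 2.1(2) applies to $A_l$ for all $l\geq L$.

**Lemma 7.2.** *Let $L<l<T$ and $s=s_{l+1}$. With probability $1-O(n^{-2})$ there is $\gamma\in[c,C]$ such that, with an error term uniform in $l$,*
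$$\|\rho_{l+1}\|\le\sqrt{(\|\rho_l\|-\gamma s^{3/2})^2+Cs^3}+o(s^{3/2}).$$

*Proof.* We construct a competitor for $y_{l+1}$ from three pieces. Recall that $s\geq 0.9\,n^{-4/5}$.

*Reducing the residual.* Write $\rho_l=\|\rho_l\|v$ with $\|v\|=1$, and put $h=G_l^*v$. Let $\Pi$ project onto the right singular vectors of $B_l'$ with singular value at most $s$. Its rank is between $csn$ and $Csn$, so $cs\le\|\Pi h\|^2\le Cs$. Put
$$y'=-\frac{\sqrt s}2\,\frac{\Pi h}{\|\Pi h\|}.$$
Then
$$r_l+B_ly'=(\|\rho_l\|-\gamma s^{3/2})\,v+B_l'y'+g,$$
where
$$\gamma s^{3/2}=\tfrac12\sqrt{q_ls}\,\|\Pi h\|,\qquad g=\sqrt{p_l}\,g_l+\sqrt{q_l}\,(I-vv^*)G_ly'.$$
By (6.1), $\gamma\in[c,C]$. We have $\|B_l'y'\|\le s^{3/2}$. Given $\mathcal F_{l-1}$, the direction of $y'$ is uniform in a space of dimension at least $cn^{1/5}$. Hence $|v^*B_l'y'|=o(s^{3/2})$.

*Cancelling the noise.* Let $B''$ be the restriction of $B_l$ to the orthogonal complement of $y'$. Given $\mathcal F_{l-1}$, $h$ and $B''$, the vector $g$ is centered Gaussian with covariance at most $Cs^2I/n$.

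Let $K$ be a large constant. Choose $y''$ of minimal norm such that $B''y''$ cancels the components of $g$ along the left singular vectors of $B''$ with singular value $\varsigma_i>Ks$. Lemma 2.1(2) gives $\sum_{\varsigma_i>Ks}\varsigma_i^{-2}\le Cn/(Ks)$. So (2.1) yields $\|y''\|^2\le Cs/K\le s/4$, and we fix $K$ accordingly.

The remainder $g'=g+B''y''$ is the projection of $g$ onto a space of dimension at most $Csn$. By (2.1), $\|g'\|^2\le Cs^3$ and $|v^*g'|\le Cs\sqrt{(\log n)/n}=o(s^{3/2})$. Thus $\|r_l+B_l(y'+y'')\|$ satisfies the asserted bound, and $\|y'+y''\|^2\le s/2$.

*Adjusting the length.* By Lemma 2.1(2) there is a unit vector in $V_l^\perp$ whose image under $B_l$ has norm at most $n^{-9/10}$. Adding at most $2\sqrt s$ times this vector makes the squared length exactly $s$. The residual changes by at most $2\sqrt s\,n^{-9/10}=o(s^{3/2})$. ∎

*Proof of Theorem 5.1.* Let $c,C$ be the constants of Lemma 7.2. Choose $P$ so large that
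$$\sqrt{(p-\gamma)^2+C}\le P-c/2\qquad\text{for all } p\in[0,P],\ \gamma\in[c,C].$$
Choose $\vartheta\in[0.9,1)$ with $\vartheta^{3/2}P\ge P-c/3$, and then $s_*$ with $t_L>t_*$. By Lemma 7.2, the inequality
$$\|\rho_l\|\le P\,(\vartheta s_l)^{3/2} \tag{7.3}$$
passes from $l$ to $l+1$ for $L<l<T$.

To start the induction, test step $L+1$ with a singular vector of $B_L$ of singular value at most $n^{-9/10}$. This gives $\|\rho_{L+1}\|\le\sqrt{E_L}+C/L+o(1)$ w.h.p. By Lemma 7.1, (7.3) holds for $l=L+1$ once $L$ is large. We fix such an $L$.

So w.h.p. (7.3) holds for $l=T$, and $\|F(x)\|\le\|\rho_T\|+C\sqrt{p_T}\le Cn^{-4/5}$. Moreover, $1-t_l\le Cs_l$ for all $l\geq 1$, where constants may now depend on $\vartheta,s_*,L$. This proves (1).

For (2), note that $\mathcal F_T$ is generated by the observations
$$f(x_l)+\sqrt{2p_l}\,w_l\qquad\text{and}\qquad (Df(x_l)+\sqrt{2q_l}\,W_l)|_{V_l^\perp}.$$
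Here $x_l$ and $V_l$ are functions of earlier observations. By Bayes' rule the conditional density of $f$ is proportional to $\prod_i\exp(-nQ(f_i-\bar f_i))$, where $\bar f$ is the conditional mean and
$$Q(h)=\|h\|^2+\sum_{l=1}^T\Big(\frac{|h(x_l)|^2}{2p_l}+\frac{\|Dh(x_l)|_{V_l^\perp}\|^2}{2q_l}\Big).$$
Conditioning on $f(x)$ as well restricts $Q$ to the polynomials with $h(x)=0$. So the centered components are i.i.d., and their variance at $z$ is
$$\frac1n\max_{h(x)=0}\frac{|h(z)|^2}{Q(h)}.$$
For $0\neq y\perp x$ take
$$h(z)=\langle z,x/\|x\|\rangle^{d-2}\,\langle z,y/\|y\|\rangle^2.$$
Then $h(x)=0$, $\|h\|\le1$ and $|h(x+y)|\ge c\|y\|^2$. Since $|\langle x_l,y/\|y\|\rangle|\le\|x_l-x\|\le C\sqrt{s_l}$, we have $|h(x_l)|\le Cs_l$ and $\|Dh(x_l)\|\le C\sqrt{s_l}$. By (6.1) and $t_l\ge t_1\geq c$, this gives $Q(h)\le CT\le C\log n$. ∎

### 7.2 Analysis of algorithm BNH

*Proof of Theorem 5.2.* The cost of an iteration is covered by Lemma 6.3. A returned point has $\|\xi\|<3\delta$ and $\|\Phi(\xi)\|\le2n^{-3n}$. So the last assertion follows from (B) and Lemma 2.2.

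*The number of iterations.* Let $\xi_j$ be the $j$-th iterate and put $X_j=1+\log(1/R(\xi_j))$. By Lemma 6.3 each step has $|\zeta|/R(\xi_j)\in[\frac1{32},\frac12]$. With Lemma 3.2 this gives $1\le X_j\le Cn^3$ for all iterates, and
$$X_{j+1}\ge X_j+Y_j,\qquad Y_j:=-\log|1-\zeta/\zeta_*|>-1.$$
Given the past, $Y_j$ has mean zero, by the mean value property, and variance at least $c$. Hence the conditional expectation of $X_{j+1}^2$ is at least $X_j^2+c$. By optional stopping, the expected number of iterations is $O(n^6)$.

*The probability of success.* We may assume $\varepsilon>2n^{-3n}$. Run Brownian motion on $\mathcal C$ from $0$. Let $\mathsf t_1$ be the first time with $\|\xi\|=\delta$, and let $\mathsf t_2$ be the first time with $|\tau|=n^{-3n}$. Put $\pi=\operatorname{Prob}\{\mathsf t_2<\mathsf t_1\}$.

Up to $\mathsf t_1\wedge\mathsf t_2$, the process $\log(|\tau|/\varepsilon)$ is a bounded martingale started at $0$. It is at least $\log8-\log^+(8\varepsilon/|\tau|)$. Using (C) on the event $\mathsf t_1\le\mathsf t_2$, we get
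$$0\ge\log8-1-\pi\log(8\varepsilon n^{3n}).$$
Hence $\pi\ge1/(4n\log n)$.

Up to $\mathsf t_1$, the process $\log(C^n/|\Delta|)$ is a nonnegative local martingale, and by (A) it starts below $3n\log n$. By the maximal inequality, $|\Delta|$ reaches $\beta$ before $\mathsf t_1$ with probability at most $5n^{-2}\log n$. So with probability at least $1/(5n\log n)$ we have $\mathsf t_2<\mathsf t_1$ and $\|\hat\xi\|\le\sqrt2\,\delta$ up to time $\mathsf t_2$.

By conformal invariance, the iterates of BNH can be realized as the successive exit points of this motion from the discs $\varphi_\xi(\{|\zeta|<\varrho/16\})$. On the event just described, the algorithm does not fail at any iterate up to time $\mathsf t_2$. Since $\varrho\le|\tau(\xi)|$, the last such iterate has $|\tau|\le\frac{16}{15}n^{-3n}$, and it is returned. ∎

### 7.3 The output of OGN is a good start

*Proof of Proposition 5.3.* **(A).** The derivative bounds follow from Section 2. By Theorem 5.1(1), w.h.p. $0<\varepsilon\le Cn^{-4/5}$. If $J$ is the compression of $Df(x)$ to $x^\perp$, then $|\Delta(0)|=\|x\|\,|\det(J-\mu_0)|$. With probability at least $1-1/n$, the point $\mu_0$ has distance at least $n^{-2}$ from all $n-1$ eigenvalues of $J$. Then $|\Delta(0)|\ge n^{-2n}$.

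**(B).** Let $\xi=(y,\nu)$ be as in (B), and put $z=x+y$ and $\mu=\mu_0+\nu$. Let $\Pi$ be the projection onto $z^\perp$, and let $\epsilon=n^{-n/2}$. Since $\|z\|=1+o(1)$, Lemma 6.2 and homogeneity show that $\Pi(Df(z)-\mu)|_{z^\perp}$ has least singular value at least $\epsilon/2$.

Let $\dot y\perp x$. Its component in $z^\perp$ has norm at least $\|\dot y\|/2$. For its component along $z$, Euler's identity gives $\Pi(Df(z)-\mu)z=d\,\Pi\Phi(\xi)$, which has norm at most $2d\,n^{-3n}$. Hence
$$\|\Pi\,D\Phi(\xi)(\dot y,\dot\nu)\|\ge\epsilon\|\dot y\|/5.$$
Also $|\dot\nu|\le C\|D\Phi(\xi)(\dot y,\dot\nu)\|+C\|\dot y\|$. So $\|D\Phi(\xi)^{-1}\|\le C/\epsilon\le n^n$.

**(C).** The measure $\omega$ is supported on the points $(y,\nu)\in\mathcal C$ of norm $\delta$. Let $c_0$ be a small constant. Where $\|y\|\le c_0\delta$, we have w.h.p.
$$|\tau|=\|\Phi\|\ge|\nu|\,\|x\|-\varepsilon-C\|y\|\ge\delta/2\ge8\varepsilon,$$
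so the integrand in (C) vanishes there.

For the remaining points, condition on $\mathcal F_T$, $f(x)$ and $\mu_0$. This determines $x$, $u$ and $\varepsilon$. Then condition on $(I-uu^*)f$, which determines $\mathcal C$ and $\omega$. By Theorem 5.1(2), $u^*\tilde f$ is independent of $(I-uu^*)\tilde f$. So at each point with $\|y\|>c_0\delta$, the value $\tau(y,\nu)$ is still a complex Gaussian variable, with variance
$$\mathsf v\ge\frac{c\,\delta^4}{n\log n}.$$
Whatever its mean, $\operatorname{Prob}\{|\tau|\le a\}\le a^2/\mathsf v$ for all $a>0$. Therefore $\mathbb E\log^+(8\varepsilon/|\tau|)\le32\varepsilon^2/\mathsf v$. On the event $\varepsilon\le Cn^{-4/5}$ this is at most
$$Cn^{-8/5}\,n^{3/2}\log n=Cn^{-1/10}\log n.$$
Fubini's theorem and Markov's inequality show that (C) holds w.h.p. ∎

## 8 Proof of Proposition 1.3

We return to the normalization of the introduction and put $D=(d^n-1)/(d-1)$. By [7, Theorem 1.1], for a uniformly chosen eigenpair the variable $|\mu|^2$ has density
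$$\frac{d^{n-1}}D\,e^{-h}\sum_{k=0}^{n-1}\frac{(h/d)^k}{k!}\le\frac{d^{n-1}}De^{-(1-1/d)h}.$$
Integrating gives
$$\operatorname{Prob}\{|\mu|^2>h\}\le\frac{d^n}{d^n-1}\,e^{-(1-1/d)h},$$
which implies (1). Multiplying by $D$, the expected number of eigenpairs with $|\mu|^2>h$ is at most $d^ne^{-(1-1/d)h}$. This tends to $0$ for $h=n\frac{d\log d}{d-1}+\sqrt n$, which proves (2). ∎
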